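\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\def\T{\mathrm{\scriptscriptstyle T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE Sharp Bernstein Inequalities under Exponential-type Mixing, and Huber Regression without the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-0.5in}

\begin{abstract}
High-dimensional regression on dependent data relies on Bernstein's inequality. For a Markov chain with a spectral gap, the inequality holds after the sample size is discounted by a constant. For a geometrically strong mixing sequence, the standard inequalities of Merlev\`ede, Peligrad and Rio lose a factor $\log n\log\log n$ or $(\log n)^2$. We show that the optimal factor in both is $\log n$. The lower bound is a stationary sequence of unbiased signs, geometrically $\rho$-mixing and $\beta$-mixing, which stays constant for $n$ steps with probability at least $\exp(-Cn/\log n)$. More generally, for $\rho$-mixing rates $e^{-r(k)}$ with $r$ of regular power-like growth, we determine the optimal loss up to constants. It is bounded if and only if $\sum_k 1/r(k)<\infty$. We then extend Adaptive Huber Regression to such data. For geometric $\rho$-mixing and bounded sparsity, the sample size needed with $d$ covariates has order $\log d\,\log\log d$, and no estimator can do with less. For Markov data with a fixed spectral gap, order $\log d$ suffices.
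\end{abstract}

\section{Introduction}

Many high-dimensional datasets in economics, finance and neuroscience are recorded over time and have heavy tails. Regression methods for them must cope with outliers and serial dependence together. For independent observations, \citet*{sun2020} handle heavy-tailed errors by Adaptive Huber Regression (AHR), in which the robustification parameter grows with the sample size. The correct growth rate is read off from Bernstein's inequality.

\citet*{fan2022} carry AHR over to data driven by a Markov chain with spectral gap $1-\gamma$. They find that the independent theory survives when $n$ is replaced by $n(1-\gamma)/(1+\gamma)$. They close by asking how more general dependence enters the tuning and the error of AHR, and they identify the lack of suitable Bernstein inequalities as the obstacle.

Their assumption has an intrinsic counterpart. It implies that any function of the past and any function of the future $k$ steps later have correlation at most $\gamma^k$. This property, geometric $\rho$-mixing, makes sense for every time series. It is natural to ask whether the decay of correlations alone accounts for the constant discount, or whether the Markov property is also needed.

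The existing inequalities leave this undecided. With a spectral gap or a related operator condition, Bernstein's inequality holds for Markov chains up to constants \citep{paulin2015,jiang2018,zhu2026}. Hoeffding's inequality holds up to constants for geometrically ergodic chains \citep{dedecker2015} and under geometric uniform mixing \citep{samson2000}. For geometric strong mixing, the standard results are those of \citet*[Theorems 1 and 2]{mpr2009}. For a sum $S_n$ of centered variables bounded by $B$, with variance proxy $v$, they bound $\P(|S_n|\ge x)$ by
\begin{equation}\label{mpr}
\exp\left(-\frac{cx^2}{nB^2+Bx\log n\log\log n}\right)
\quad\text{and}\quad
\exp\left(-\frac{cx^2}{vn+B^2+Bx(\log n)^2}\right).
\end{equation}
The squared logarithm persists in the matrix version of \citet*{banna2016}. Slower, stretched-exponential rates are treated by \citet*{mpr2011}. For the faster rate $\exp\{-k(\log k)^{1+\epsilon}\}$, \citet{bryc1996} prove a large deviation principle.

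On the side of lower bounds, \citet{adamczak2008} shows that a factor $\log n$ is needed for geometrically ergodic chains when the variance is very small. Those chains still satisfy Hoeffding's inequality. We know of no earlier result that decides whether the first bound in \eqref{mpr} needs any logarithm, or whether either bound needs one under $\rho$-mixing.

This paper settles these questions. Both factors in \eqref{mpr} can be reduced to $\log n$. Neither can be reduced further, even for a stationary sequence of signs that is geometrically $\rho$-mixing and $\beta$-mixing. In particular, geometric mixing does not make large deviations exponentially unlikely. These statements are special cases of a two-sided result for $\rho$-mixing rates $e^{-r(k)}$, where $r$ has regular power-like growth in the sense of \eqref{regular} below. Within this class, the classical form of Bernstein's inequality is guaranteed exactly when $\sum_k1/r(k)<\infty$. The geometric rate just fails this test.

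For regression, we obtain a tuning rule and error bounds for AHR at all these $\rho$-mixing rates, with serially dependent errors allowed. For bounded sparsity, we show that its sample size requirement cannot be improved by any estimator. Consequently, the theorem of \citet*{fan2022} becomes false if the Markov assumption is replaced by the correlation bound that it implies.

The upper bound refines the Cantor set method of \citet*{mpr2009}. We average over translates of one Cantor set, in the spirit of the fractional covers of \citet{janson2004}, and we pass to characteristic functions at large scales. The main new ingredient is the lower bound. We plant long runs at every scale and offset each by a negative mass, so that it cannot be detected across a long gap. The negative mass is absorbed by the runs planted at smaller scales. The algebra is that of Boolean cumulants \citep{speicher1997}. The construction is related to those of one-dependent processes by \citet{aaronson1989} and \citet{shearer1985}, and the positivity argument resembles the induction in the Lov\'asz local lemma.

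Section \ref{sec2} describes the dependence model and the estimator. Section \ref{sec3} states the theorems. Section \ref{sec4} derives them from four propositions, which are proved in Section \ref{sec5}. Section \ref{sec6} discusses what remains open.

\section{Model and Methodology}\label{sec2}

For a random sequence $\{Z_i\}$, consider the past $(Z_i)_{i\le a}$ and the future $(Z_i)_{i\ge a+k}$. We use three mixing coefficients, each with a supremum over $a$.
\begin{itemize}
\item $\rho(k)$ is the supremum of the correlations between square-integrable functions of the past and of the future.
\item $\alpha(k)$ is the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over past events $E$ and future events $E'$.
\item $\beta(k)$ is the total variation distance between the joint law of past and future and the product of their laws.
\end{itemize}
One has $\alpha(k)\le\min\{\rho(k),\beta(k)\}$. Bounded functions $F$ of the past and $G$ of the future satisfy $|\Cov(F,G)|\le4\alpha(k)\Vert F\Vert_\infty\Vert G\Vert_\infty$. See \citet{bradley2005} for background.

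We describe a mixing rate by the lag needed to reach a given accuracy. A \emph{gap function} is a continuous nondecreasing $g:[1,\infty)\to[1,\infty)$ such that, for some $A\ge2$,
\begin{equation}\label{regular}
A^{-1}z^{1/A}\le \frac{g(zu)}{g(u)}\le Az^A\qquad\text{for all }z,u\ge1.
\end{equation}
Write $\rho\preceq g$ if
$$\rho(k)\le e^{-u}\qquad\text{whenever }u\ge1\text{ and }k\ge g(u),$$
and similarly for $\alpha$ and $\beta$. The quantity that governs our results is the \emph{dependence length}
\begin{equation}\label{ell}
\ell(t)=g(1)+\int_1^t\frac{g(u)}{u^2}\,du,\qquad t\ge1.
\end{equation}
For $T\ge1$, its order as $t\to\infty$ is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Mixing rate & Order of $\ell(t)$\\
\hline
$\exp\{-(k/T)^a\}$, $0<a<1$ & $Tt^{1/a-1}$\\
$\exp\{-k/T\}$ & $T\log t$\\
$\exp\{-k(\log k)^b\}$, $0<b<1$ & $(\log t)^{1-b}$\\
$\exp\{-k\log k\}$ & $\log\log t$\\
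$\exp\{-k(\log k)^b\}$, $b>1$ & $1$\\
\hline
\end{tabular}
\end{center}

The regression model is
$$y_i=\bm{x}_i^\T\bm\beta^\star+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\bm\beta^\star\in\mathbb{R}^d$ has support $\mathcal S$ of size at most $s$. The observations need not be stationary. The AHR estimator is
\begin{equation}\label{ahr}
\widehat{\bm\beta}\in\arg\min_{\bm\beta}\ H_\tau(\bm\beta)+\lambda\Vert\bm\beta\Vert_1,
\qquad H_\tau(\bm\beta)=\frac1n\sum_{i=1}^nh_\tau(y_i-\bm{x}_i^\T\bm\beta).
\end{equation}
Here $h_\tau(z)=z^2/2$ for $|z|\le\tau$, and $h_\tau(z)=\tau|z|-\tau^2/2$ otherwise. We will tune $\tau$ to the effective sample size $n/\ell(\log d)$.

\section{Assumptions and Theorems}\label{sec3}

Throughout, $g$ is a gap function. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line. In particular, they do not depend on the time scale $g(1)$.

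\subsection{Bernstein's inequality}

\begin{theorem}\label{thm1}
Let $X_1,\dots,X_n$ be centered with $|X_i|\le B$, and let $S_n$ be their sum. Suppose $v>0$ satisfies $\Var(\sum_{i\in I}X_i)\le v|I|$ for all $I\subset\{1,\dots,n\}$. Let $t\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $\rho\preceq g$, then
\begin{equation}\label{bern}
\P\left(|S_n|>C\big\{\sqrt{vnt}+Bt\,\ell(t)\big\}\right)\le e^{-t}.
\end{equation}
One may take $v=Cg(1)\max_i\Var(X_i)$.
\item If $\alpha\preceq g$, then \eqref{bern} holds with $\ell(t)+g(\Lambda)$ in place of $\ell(t)$, where $\Lambda=1+\log_+\{g(1)B^2/v\}$. One may take $v=Cg(1)B^2$, and then \eqref{bern} holds as written.
\end{enumerate}
\end{theorem}

The variance proxy of \citet*{mpr2009}, namely $\max_i\{\Var(X_i)+2\sum_{j>i}|\Cov(X_i,X_j)|\}$, is an admissible $v$. The next theorem shows that a single process attains the term $t\,\ell(t)$ at all large $t$.

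\begin{theorem}\label{thm2}
There is a strictly stationary sequence $\{\xi_i\}_{i\in\mathbb Z}$ with values in $\{-1,1\}$ and mean zero, such that $\rho\preceq g$, $\beta\preceq g$, and
$$\P(\xi_1=\dots=\xi_n=1)\ge e^{-t}\qquad\text{whenever }t\ge C\text{ and }n\le c\,t\,\ell(t).$$
\end{theorem}

Suppose \eqref{bern} held for this process with $v=Cg(1)$ and some $\tilde\ell(t)\ge g(1)$ in place of $\ell(t)$. For large $t$, Theorem \ref{thm2} at level $t-1$ gives $n\asymp t\ell(t)$ with $\P(S_n=n)>e^{-t}$. This forces $n\lesssim t\tilde\ell(t)$, so $\tilde\ell(t)\gtrsim\ell(t)$. In this sense the dependence length is optimal. Two consequences follow.

\begin{corollary}[Geometric mixing]\label{cor1}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In the setting of Theorem \ref{thm1}, suppose $\alpha(k)\le e^{-k/T}$ for all $k\ge T$, where $T\ge1$. Then, for a numerical constant $c$ and all $x>0$,
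$$\P(|S_n|>x)\le\exp\left(1-\frac{cx^2}{vn+BTx\log(en)}\right).$$
\item For every $\gamma\in(0,1)$ there is a strictly stationary sequence of mean-zero signs with $\max\{\rho(k),\beta(k)\}\le\gamma^k$ for all $k\ge1$, whose partial sums satisfy
$$\P(S_n=n)\ge\exp(-C_\gamma n/\log n)\qquad\text{for all }n\ge2.$$
\end{enumerate}
\end{corollary}

The sequence in (b) is not a function of any stationary Markov chain with a non-zero spectral gap. Otherwise the inequality of \citet*{jiang2018} would make $\P(S_n=n)$ exponentially small in $n$.

\begin{corollary}[Summability test]\label{cor2}
For $k\ge g(1)$ let $r(k)=\sup\{u:g(u)\le k\}$, so that $\rho\preceq g$ means $\rho(k)\le e^{-r(k)}$ for these $k$. If $\sum_k1/r(k)<\infty$, then $\ell$ is bounded and \eqref{bern} is the classical Bernstein inequality up to constants depending on $g$. If $\sum_k1/r(k)=\infty$, then the sequence of Theorem \ref{thm2} has $\P(S_n=n)=e^{-o(n)}$.
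\end{corollary}

\subsection{Adaptive Huber regression}

The first assumption replaces the Markov assumption of \citet*{fan2022}. The other three are versions of their moment and design conditions.

\begin{assumption}[Decay of correlations]\label{asm1}
The sequence $\{(\bm{x}_i,\varepsilon_i)\}$ satisfies $\rho\preceq g$.
\end{assumption}

\begin{assumption}[Covariates]\label{asm2}
$M_i=\Vert\bm{x}_i\Vert_\infty$ satisfies $\E M_i^4\le\sigma^4$ for all $i$.
\end{assumption}

\begin{assumption}[Errors]\label{asm3}
For some $\delta\in(0,3]$ and all $i$, $\E[\varepsilon_i|\bm{x}_i]=0$ and $\E[|\varepsilon_i|^{1+\delta}|\bm{x}_i]\le v_\delta$ almost surely.
\end{assumption}

\begin{assumption}[Restricted eigenvalue]\label{asm4}
For some $\kappa>0$, the matrix $\bm\Sigma_n=n^{-1}\sum_i\E[\bm{x}_i\bm{x}_i^\T]$ satisfies $\bm{u}^\T\bm\Sigma_n\bm{u}\ge2\kappa\Vert\bm{u}\Vert_2^2$ on the cone $\mathcal C=\{\bm{u}:\Vert\bm{u}_{\mathcal S^c}\Vert_1\le3\Vert\bm{u}_{\mathcal S}\Vert_1\}$.
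\end{assumption}

In the next theorem and its proof, $A,\sigma,\delta,v_\delta,\kappa$ are fixed and constants may depend on them. The function $g$ may vary with $n$.

\begin{theorem}\label{thm3}
Let Assumptions \ref{asm1}--\ref{asm4} hold, and put $w=\ell(\log d)\log d/n$. Suppose $d\to\infty$ and $s\sqrt w\to0$. Choose
$$\tau=w^{-1/(1+\delta)},\qquad \lambda=C_1\left\{w^{\delta/(1+\delta)}+\sqrt{\frac{g(1)\log d}{n}}\right\},$$
where $C_1$ is a sufficiently large constant. Then, with probability $1-o(1)$,
$$\Vert\widehat{\bm\beta}-\bm\beta^\star\Vert_1\le12s\lambda/\kappa,\qquad
\Vert\widehat{\bm\beta}-\bm\beta^\star\Vert_2\le3\sqrt s\,\lambda/\kappa.$$
\end{theorem}

For $\delta\le1$, this is the conclusion of \citet*{fan2022} with $\ell(\log d)$ in place of $(1+\gamma)/(1-\gamma)$. For bounded $s$, AHR is consistent as soon as $n\gg\ell(\log d)\log d$. No method can lower this requirement.

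\begin{theorem}\label{thm4}
Let $d\ge C$ and $n\le c\,\ell(\log d)\log d$. For every estimator $\widetilde{\bm\beta}$ there is a strictly stationary model satisfying Assumptions \ref{asm1}--\ref{asm4}, with $s=1$, $\varepsilon_i=0$ and each $\bm{x}_i$ uniform on $\{-1,1\}^d$, in which
$$\P\left(\Vert\widetilde{\bm\beta}-\bm\beta^\star\Vert_2\ge1/\sqrt2\right)\ge1-d^{-1/2}.$$
\end{theorem}

For a fixed geometric rate, consider the range $\log d\ll n\ll\log d\,\log\log d$. There AHR is consistent for bounded $s$ in the Markov model, whereas every estimator fails on some geometrically $\rho$-mixing model.

\section{Proofs of the Theorems}\label{sec4}

Proposition \ref{prop1} gives the upper bound. Propositions \ref{prop2} and \ref{prop3} establish the positivity and the mixing rate of the extremal process. Proposition \ref{prop4} controls the Huber loss. We use the following facts throughout.

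\begin{lemma}\label{lem1}
For $z\ge1$ and $1\le u\le t$,
\begin{enumerate}[label=(\alph*)]
\item $g(t)/t\le C\ell(t)$ and $\ell(zt)\le z^C\ell(t)$;
\item $\ell(t)\le\min\{2,3At^{-1/A}\}\,g(t)$;
\item $u\ell(t)\le u\ell(u)+g(t)$.
\end{enumerate}
\end{lemma}

\subsection{The upper bound}

\begin{proposition}\label{prop1}
In the setting of Theorem \ref{thm1}, let $B=1$. Put $\ell_*=\ell(t)$ in case (a) and $\ell_*=\ell(t)+g(\Lambda)$ in case (b). Let $m\ge\max\{C_0\ell_*,\sqrt{vn/t}\}$ be an integer, where $C_0$ is large enough in terms of $A$. Then there is a finite list of sets $\mathcal K\subset\{1,\dots,n\}$ such that every index lies in the same fraction $p\ge1/2$ of the sets, and each set satisfies
$$\P\Big(\Big|\sum_{i\in\mathcal K}X_i\Big|>7mt\Big)\le e^{-2t}.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
Rescale so that $B=1$, and take the smallest admissible $m$. Put $Y_{\mathcal K}=m^{-1}\sum_{i\in\mathcal K}X_i$. Since $\E Y_{\mathcal K}^2\le vn/m^2\le t$, the Cauchy--Schwarz inequality gives
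$$\E(|Y_{\mathcal K}|-7t)_+\le\sqrt t\,e^{-t}.$$
The average of $Y_{\mathcal K}$ over the list is $pS_n/m$. By convexity, this average obeys the same bound. Markov's inequality then gives $\P(|S_n|>16mt)\le e^{-t}$, which is the assertion.

For the stated choices of $v$, note that $\rho\preceq g$ implies
$$\sum_{k\ge1}\rho(k)\le g(1)+\sum_{j\ge1}g(j+1)e^{-j}\le Cg(1).$$
The same holds for $\alpha$. Summing the covariances completes the proof.
\end{proof}

\subsection{The extremal process}\label{construction}

Assume first that $g(1)=1$. Let $L:[1,\infty)\to[1,\infty)$ be the inverse of $t\mapsto t\ell(t)$. We will give a run of length $n$ probability at least $e^{-KL(n)}$, up to a constant factor, where $K$ is large and depends only on $A$.

We work with signed measures on words in the letters $\pm1$. The product $\otimes$ corresponds to concatenation, and inequalities between measures are pointwise. The norm $\Vert\cdot\Vert$ is the sum of the absolute masses. For $\omega=\pm1$, let $\Delta^\omega_a$ be the unit mass on the word made of $a$ copies of $\omega$.

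Let $\mu_0$ be the unit mass on the empty word, and let $\mu_1=\chi_1$ be uniform on $\{-1,1\}$. For $n\ge2$, put
$$t=L(n),\qquad q=\lceil4g(t)\rceil,\qquad b=\max\{1,\lfloor n/q\rfloor\}.$$
Divide $\{1,\dots,n\}$ into $b$ consecutive \emph{blocks}, the first $b-1$ of which have length $q$. The block lengths $q_1,\dots,q_b$ satisfy $2\le q_i<10g(t)$, and they are all at least $4g(t)$ if $b\ge2$. Define recursively
\begin{align}
\chi_n&=2e^{-Kt}\sum_{\omega=\pm1}\ \bigotimes_{i=1}^b\left(\Delta^\omega_{q_i}-\mu_{q_i-1}\otimes\Delta^{-\omega}_1\right),\label{chi}\\
\mu_n&=\sum_{k\ge1}\ \sum_{\substack{n_1+\dots+n_k=n\\ n_1,\dots,n_k\ge1}}\chi_{n_1}\otimes\dots\otimes\chi_{n_k}.\label{mu}
\end{align}
Thus $\mu_n$ is a sum over tilings of $\{1,\dots,n\}$ by intervals. By induction, $\mu_n$ has total mass one and is invariant under a global change of sign. Every factor in \eqref{chi} has total mass zero. Hence \emph{$\chi_n$ vanishes when the letters in any one of its blocks are summed out}.

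Sorting the tilings by whether a tile crosses the cut between $a$ and $a+1$, we get for $0<a<n$
\begin{equation}\label{cut}
\mu_n=\mu_a\otimes\mu_{n-a}+\sum_{0\le i<a<i+m\le n}\mu_i\otimes\chi_m\otimes\mu_{n-i-m}.
\end{equation}
For each $m\ge2$, the sum has fewer than $m$ terms.

\begin{proposition}\label{prop2}
If $K$ is large enough, then for all $n\ge1$, $\mu_n$ is a probability measure and
\begin{equation}\label{positive}
\mu_n\ge\tfrac12\,\mu_a\otimes\mu_{n-a}\quad(0\le a\le n),
\qquad \mu_n\ge e^{-KL(n)}\Delta_n^\omega\quad(\omega=\pm1).
\end{equation}
\end{proposition}

\begin{proposition}\label{prop3}
If $K$ is large enough, then $\Vert\chi_m\Vert\le m^{-3}$ for $m\ge2$. Moreover, under every $\mu_N$ the letters satisfy $\max\{\rho(k),\beta(k)\}\le e^{-u}$ whenever $u\ge1$ and $k\ge22g(u)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply the construction to $g_0=g/g(1)$, and let $L$ be the corresponding inverse function.

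\emph{A stationary limit.} Consider the marginal of $\mu_N$ on a window of $n$ consecutive sites. A tile that misses the window contributes its total mass, which is one for a singleton and zero otherwise. The marginal is therefore a sum over families of disjoint tiles of length at least two that meet the window and lie in $\{1,\dots,N\}$. The norms of these terms sum to at most $\exp\{\sum_{m\ge2}(n+m)\Vert\chi_m\Vert\}<\infty$, uniformly in $N$.

So the marginal converges as the distances from the window to both ends tend to infinity. The limits are consistent and translation invariant, and they define a stationary sequence $\{X_i\}$ of mean-zero signs. The bounds of Proposition \ref{prop3} pass to the limit on finite windows, and then to the whole past and future by approximation. By \eqref{positive}, $\mu_N\ge\frac14\mu_a\otimes\mu_n\otimes\mu_{N-a-n}$. Hence
\begin{equation}\label{run}
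\P(X_1=\dots=X_n=1)\ge\tfrac14e^{-KL(n)}.
\end{equation}

\emph{Restoring the time scale.} Let $D=\lceil g(1)\rceil$, and let $\{U_i\}$ be i.i.d.\ uniform variables independent of $X$. Let $\Pi$ be the set of sites that minimize $U$ on some interval of $D$ consecutive integers; this is the selection rule of \citet{schleimer2003}. Every such interval meets $\Pi$, and the event $\{i\in\Pi\}$ depends only on the $U_j$ with $|j-i|<D$. If $i\in\Pi$, then $U_i$ is the minimum over the $\lceil D/2\rceil$ sites starting at $i$ or over those ending at $i$. Thus $\P(i\in\Pi)\le4/D$.

Define $R(0)=0$ and $R(i)-R(i-1)=1\{i\in\Pi\}$, and set $Y_i=X_{R(i)}$. This sequence is stationary. By the stationarity of $X$, the conditional law of $(Y_i)_{i\le0}$ given $\Pi$ depends only on $\Pi\cap(-\infty,0]$. Likewise, that of $(Y_i)_{i\ge k}$ depends only on $\Pi\cap(k,\infty)$. These two random sets are independent if $k\ge2D$. Also $R(k)\ge\lfloor k/D\rfloor$. Conditioning on $\Pi$ therefore gives
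$$\rho_Y(k)\le\rho_X(\lfloor k/D\rfloor),\qquad \beta_Y(k)\le\beta_X(\lfloor k/D\rfloor),\qquad k\ge2D.$$

Finally, put $\xi_i=Y_{46i}$. If $k\ge g(u)$, then $46k/D\ge23g_0(u)$, so $\lfloor46k/D\rfloor\ge22g_0(u)$. Hence $\xi$ satisfies $\rho\preceq g$ and $\beta\preceq g$.

By Markov's inequality, with probability at least $1/2$ the variables $\xi_1,\dots,\xi_n$ are read from at most $1+368n/D$ consecutive letters of $X$. If $t\ge C$ and $n\le ct\ell(t)$, then Lemma \ref{lem1}(a) gives $L(1+368n/D)\le t/(2K)$. By \eqref{run}, the run has probability at least $\frac18e^{-t/2}\ge e^{-t}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
For (a), take $g(u)=Tu$, so that $\ell(t)=T(1+\log t)$. If $Tt\le n$, apply Theorem \ref{thm1}(b) with $\max\{v,T^2B^2t/n\}$ in place of $v$. Then $\Lambda\le1+\log\{n/(Tt)\}$, so $\ell(t)+g(\Lambda)\le T(2+\log n)$. Thus
$$|S_n|\le C\{\sqrt{vnt}+BTt\log(en)\}$$
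with probability at least $1-e^{-t}$. If $Tt>n$, this bound is trivial. Choose $t=cx^2/\{vn+BTx\log(en)\}$; when this is below one there is nothing to prove.

For (b), Theorem \ref{thm2} with $g(u)=u$ gives the claim for $\gamma=e^{-1}$. For general $\gamma$, keep every $\lceil\log(1/\gamma)\rceil$th term.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
By Fubini's theorem, $\int_1^\infty g(u)u^{-2}du=g(1)+\int_{g(1)}^\infty dk/r(k)$. So $\ell$ is bounded exactly when the series converges. If $\ell$ is unbounded, the solution of $ct\ell(t)=n$ is $o(n)$, and Theorem \ref{thm2} applies.
\end{proof}

\subsection{Regression}

Write $\mathcal D(\bm{u})=H_\tau(\bm\beta^\star+\bm{u})-H_\tau(\bm\beta^\star)-\langle\nabla H_\tau(\bm\beta^\star),\bm{u}\rangle$ and $r_0=13s\lambda/\kappa$.

\begin{proposition}\label{prop4}
Under the conditions of Theorem \ref{thm3}, with probability $1-o(1)$ we have $\Vert\nabla H_\tau(\bm\beta^\star)\Vert_\infty\le\lambda/2$ and
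$$\mathcal D(\bm{u})\ge\kappa\Vert\bm{u}\Vert_2^2/2\qquad\text{for all }\bm{u}\in\mathcal C\text{ with }\Vert\bm{u}\Vert_1\le r_0.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the usual localization argument \citep{sun2020,fan2022}. Work on the event of Proposition \ref{prop4}, and let $\bm{u}$ lie on the segment from $\bm0$ to $\widehat{\bm\beta}-\bm\beta^\star$. By convexity, the objective in \eqref{ahr} is no larger at $\bm\beta^\star+\bm{u}$ than at $\bm\beta^\star$. Hence
$$0\le\mathcal D(\bm{u})\le\frac\lambda2\left(3\Vert\bm{u}_{\mathcal S}\Vert_1-\Vert\bm{u}_{\mathcal S^c}\Vert_1\right),$$
so $\bm{u}\in\mathcal C$. If also $\Vert\bm{u}\Vert_1\le r_0$, then $\Vert\bm{u}\Vert_2\le3\sqrt s\lambda/\kappa$ and $\Vert\bm{u}\Vert_1\le4\sqrt s\Vert\bm{u}\Vert_2\le12s\lambda/\kappa<r_0$. The segment therefore never reaches $\ell_1$-norm $r_0$, and both bounds hold at its endpoint.
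\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $\xi^{(1)},\dots,\xi^{(d)}$ be independent copies of the sequence in Theorem \ref{thm2}. Let $\{\eta_i\}$ be i.i.d.\ uniform signs independent of them. In model $j$, set
$$y_i=x_{ij}=\eta_i,\qquad x_{il}=\eta_i\xi^{(l)}_i\quad(l\ne j).$$
Then $\bm\beta^\star$ is the $j$th coordinate vector, $\varepsilon_i=0$, and $\bm{x}_i$ is uniform on the cube. For independent sequences, the coefficient $\rho(k)$ of the joint sequence is the maximum of the individual ones \citep{witsenhausen1975,bradley2005}. So all four assumptions hold.

By Theorem \ref{thm2} with $t=\frac12\log d$, the probability $p=\P(\xi_1=\dots=\xi_n=1)$ is at least $d^{-1/2}$. Let $\mathcal G$ be the set of columns that equal $(y_1,\dots,y_n)$. The likelihood of model $j$ is zero for $j\notin\mathcal G$ and is the same for all $j\in\mathcal G$. Under the uniform prior, the posterior is thus uniform on $\mathcal G$.

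An estimate is at distance less than $1/\sqrt2$ from at most one coordinate vector. Since $|\mathcal G|-1$ is binomial with parameters $d-1$ and $p$, the average probability of success is at most $\E|\mathcal G|^{-1}\le1/(dp)\le d^{-1/2}$.
\end{proof}

\section{Other Technical Proofs}\label{sec5}

\subsection{Proof of Lemma \ref{lem1}}

For $t\ge2$, integrating over $[t/2,t]$ gives $\ell(t)\ge g(t/2)/t\ge cg(t)/t$. For $t\le2$, use $g(t)\le Cg(1)$. Consequently $(\log\ell)'(t)\le C/t$, and (a) follows. For (b), insert into \eqref{ell} either $g(u)\le g(t)$ or $g(u)\le A(u/t)^{1/A}g(t)$. Part (c) follows from $\ell(t)-\ell(u)\le g(t)/u$. \qed

\subsection{Proof of Proposition \ref{prop1}}

\emph{The sets.} Put $J=\lceil\log_2t\rceil$ and
$$u_j=10\cdot2^j\quad(0\le j\le J),\qquad u_j=10\cdot2^J+j-J\quad(j>J).$$
Let $\zeta=0$ in case (a), and $\zeta=\log\{4(1+m/v)\}$ in case (b). Define $k_j=\lceil g(u_j+\zeta)\rceil$.

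By \eqref{regular} and Lemma \ref{lem1}(a),
$$\sum_{j\ge0}\frac{g(u_j)}{2^j}\le C\sum_{j=0}^J\frac{g(2^j)}{2^j}\le C\ell(2^{J+1})\le C\ell(t).$$
In case (b), $\zeta\le\Lambda+2+\log\{m/g(1)\}$. Since $g(x+y)\le C\{g(x)+g(y)\}$, and $(2+\log z)^A\le C\sqrt z$ for $z\ge1$, we get $g(\zeta)\le C\{g(\Lambda)+\sqrt{mg(1)}\}$. In both cases, taking $C_0$ large ensures
\begin{equation}\label{removed}
\sum_{j\ge0}\frac{k_j}{m2^j}\le\frac12.
\end{equation}

Fix $H\ge J$ with $m2^H\ge n$. For each shift $a\in\{0,\dots,m2^H-1\}$, the integer interval $(-a,m2^{H+1}-a]$ contains $\{1,\dots,n\}$. Bisect it repeatedly, and say that the resulting intervals of length $m2^j$ have level $j$. For $0\le j\le H$, delete the last $k_j$ sites of every interval of level $j$. Let $\mathcal K$ be the set of remaining sites in $\{1,\dots,n\}$. The deletion pattern has period $m2^H$, so every site remains for the same fraction $p$ of the shifts. By \eqref{removed}, $p\ge1/2$.

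\emph{A covariance bound.} Fix a shift and put $Y_I=m^{-1}\sum_{i\in\mathcal K\cap I}X_i$. At level $j$ we have $|Y_I|\le2^j$ and $\sum_I\Var(Y_I)\le vn/m^2\le t$. Let $\phi$ and $\psi$ be real functions that, together with their derivatives, are bounded by $D$ on $[-2^j,2^j]$. We claim that
\begin{equation}\label{cov}
\sum_{(I,I')}|\Cov(\phi(Y_I),\psi(Y_{I'}))|\le D^2\,t\,e^{-u_j},
\end{equation}
where the sum is over pairs of sibling intervals of level $j$.

The remaining sites of two siblings are at distance at least $k_j$. In case (a), each term is at most $e^{-u_j}D^2\{\Var(Y_I)+\Var(Y_{I'})\}/2$, and \eqref{cov} follows. In case (b), each term is at most $4D^2e^{-u_j-\zeta}$. A term vanishes unless both siblings meet $\{1,\dots,n\}$, which happens for at most $1+n/m\le t(1+m/v)$ pairs. The choice of $\zeta$ gives \eqref{cov} again.

\emph{Levels below $J$.} At level zero, $\E e^{Y_I}\le1+\Var(Y_I)$. Since $\E e^{Y_I}\ge1$ at every level, siblings satisfy
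$$\E e^{Y_I+Y_{I'}}\le\E e^{Y_I}\,\E e^{Y_{I'}}\exp\{|\Cov(e^{Y_I},e^{Y_{I'}})|\}.$$
Using \eqref{cov} with $D=e^{2^j}$, we obtain
$$\prod_{I\text{ of level }J}\E e^{Y_I}\le\exp\Big(t+t\sum_{j\ge0}e^{-8\cdot2^j}\Big)\le e^{2t}.$$
The same holds for $-Y_I$. Let $Y^*$ be a sum of independent copies of the level-$J$ variables, and let $G$ be an independent standard normal variable. Then
\begin{equation}\label{indep}
\P(|Y^*+G|>7t)\le2e^{1/2-5t}.
\end{equation}

\emph{Levels from $J$ upward.} Let $Y=m^{-1}\sum_{i\in\mathcal K}X_i$. Apply \eqref{cov} to sines and cosines, and telescope over the bisections. Since characteristic functions have modulus at most one,
$$|\E e^{\mathrm i\theta Y}-\E e^{\mathrm i\theta Y^*}|\le4(1+\theta^2)\,t\sum_{j\ge J}e^{-u_j}\le8(1+\theta^2)\,te^{-10t}.$$
Fourier inversion gives
$$\P(|Y+G|\le x)=\frac1\pi\int_{\mathbb R}\frac{\sin(x\theta)}{\theta}\,e^{-\theta^2/2}\,\E e^{\mathrm i\theta Y}d\theta,$$
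and likewise for $Y^*$. At $x=7t$, the two probabilities thus differ by at most $112t^2e^{-10t}$. By the symmetry of $G$ and \eqref{indep},
$$\P(|Y|>7t)\le2\P(|Y+G|>7t)\le4e^{1/2-5t}+224t^2e^{-10t}\le e^{-2t}$$
for all $t\ge1$. \qed

\subsection{Proof of Proposition \ref{prop2}}\label{secpos}

We use the notation $t,b,q_i$ attached to $n\ge2$ in Section \ref{construction}. Put $h=\min\{t,g(t)/\ell(t)\}$. Since $n=t\ell(t)$ and $\ell(1)=1$, Lemma \ref{lem1}(a) and (b) give
\begin{equation}\label{sizes}
n\le t^C,\qquad b\le t,\qquad h\ge c\log n,\qquad L(n/2)\le(1-c_0)t,
\end{equation}
where $c_0\in(0,1)$ depends only on $A$.

Expand \eqref{chi} as
\begin{equation}\label{expand}
\chi_n=2e^{-Kt}\sum_{\omega=\pm1}\ \sum_{V\subset\{1,\dots,b\}}(-1)^{|V|}\nu_{\omega,V}.
\end{equation}
Here $\nu_{\omega,V}$ is the product with factor $\mu_{q_i-1}\otimes\Delta_1^{-\omega}$ on each block $i\in V$, and with the constant letter $\omega$ on the other blocks.

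\emph{Removing a block lowers the cost.} Suppose $V\ne\emptyset$, and suppose the sites outside the blocks in $V$ are divided into at most $|V|+2$ intervals, of lengths $a_1,a_2,\dots$. We claim that
\begin{equation}\label{gain}
\sum_iL(a_i)\le t-|V|h.
\end{equation}
If $b=1$, the sum is empty and the claim is $h\le t$. If $b\ge2$, Lemma \ref{lem1}(c) with $u=L(a_i)$ gives $L(a_i)\le\{a_i+g(t)\}/\ell(t)$. Each block has length at least $4g(t)$, and $|V|+2\le3|V|$. Hence
$$\sum_iL(a_i)\le\frac{n-4|V|g(t)+3|V|g(t)}{\ell(t)}\le t-|V|h.$$

\emph{The negative part of $\chi_n$.} We now prove the proposition by induction on $n$. It holds for $n=1$ if $K\ge1$. Suppose it holds for all lengths below $n$, and define the pointwise maximum
$$\mu_n^*=\max_{0<a<n}\mu_a\otimes\mu_{n-a}.$$
By \eqref{positive}, a product of $k\ge2$ measures $\mu_{n_i}$, with positive lengths summing to $n$, is at most $2^k\mu_n^*$.

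Let $V\ne\emptyset$. The measure $\nu_{\omega,V}$ is a product of at most $4|V|$ factors. There are $|V|$ factors $\mu_{q_i-1}$ and $|V|$ factors $\Delta_1^{-\omega}\le2\mu_1$. There are also at most $|V|+1$ constant stretches $\Delta_a^\omega\le e^{KL(a)}\mu_a$, formed by the blocks outside $V$. By \eqref{gain},
$$\nu_{\omega,V}\le32^{|V|}e^{K(t-|V|h)}\mu_n^*.$$
The terms with $V=\emptyset$ in \eqref{expand} are nonnegative. Therefore
\begin{equation}\label{negative}
\chi_n\ge-4\left\{(1+32e^{-Kh})^b-1\right\}\mu_n^*\ge-\frac{\mu_n^*}{8n^3}.
\end{equation}
The last step holds for all $n\ge2$ once $K$ is large, because $b\le n$ and $h\ge c\log n$. The earlier steps of the induction give \eqref{negative} for every length $2\le m<n$ as well.

\emph{Completing the induction.} Consider a term of the sum in \eqref{cut}. For $0<e<m$, the induction hypothesis gives
$$\mu_i\otimes\mu_e\otimes\mu_{m-e}\otimes\mu_{n-i-m}\le4\,\mu_{i+e}\otimes\mu_{n-i-e}\le4\mu_n^*.$$
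By \eqref{negative}, the term is thus at least $-\mu_n^*/(2m^3)$. For a given word, use \eqref{cut} with the cut $a$ that attains $\mu_n^*$ at that word. This yields
$$\mu_n\ge\Big(1-\frac12\sum_{m\ge2}m^{-2}\Big)\mu_n^*\ge\frac12\mu_n^*\ge0,$$
which proves positivity and the first part of \eqref{positive}.

Omitting the term $m=n$, the same argument shows that $\mu_n-\chi_n\ge0$. Evaluate \eqref{chi} at the word consisting only of $+1$. The product for $\omega=1$ equals one. The product for $\omega=-1$ has absolute value at most $1/2$, since by sign symmetry each $\mu_{q_i-1}$ gives a constant word mass at most $1/2$. So $\mu_n$ gives this word mass at least $e^{-Kt}$. By symmetry, the second part of \eqref{positive} follows. \qed

\subsection{Proof of Proposition \ref{prop3}}

Let $F$ depend on the sites up to $a$, and $G$ on the sites from $a+k$ onward, where $k\ge22g(u)$. Their norms are taken in $L^2(\mu_N)$. Apply \eqref{cut} to $\mu_N$ at the cut $a'=a+\lfloor k/2\rfloor$. Consider one term $\mu_i\otimes\chi_m\otimes\mu_{N-i-m}$, and let $t=L(m)$ and $b$ be the parameters of $\chi_m$.

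\emph{Short tiles vanish.} If $t\le u$, the block of $\chi_m$ that contains the site $a'$ has length less than $10g(u)\le\lfloor k/2\rfloor$. It lies strictly between $a$ and $a+k$. Summing over its letters shows that the term has zero marginal on the past and future.

\emph{Long tiles are weak.} Expand $\chi_m$ by \eqref{expand}, and consider the probability measure
$$Q=\mu_i\otimes\nu_{\omega,V}\otimes\mu_{N-i-m}.$$
If a constant stretch of $\nu_{\omega,V}$ crosses the cut, split it there. Let $E_-$ and $E_+$ be the sums of $L(\text{length})$ over the stretches to the left and to the right of the cut. If $V\ne\emptyset$, then $E_-+E_+\le t$ by \eqref{gain}. If $V=\emptyset$, then $E_-+E_+\le L(m)+L(m/2)$. By \eqref{sizes}, in both cases
\begin{equation}\label{halves}
E_-+E_+\le(2-c_0)t.
\end{equation}

The function $F$ does not depend on the stretches to the right of the cut. We may therefore replace each of them by the measure $\mu$ of the same length without changing $Q(F^2)$. Bound the stretches on the left by \eqref{positive}, and each $\Delta_1^{-\omega}$ by $2\mu_1$. The result is a multiple of a product of at most $3b+4$ measures $\mu$, and this product is at most $2^{3b+4}\mu_N$. Arguing in the same way for $G$, we get
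$$Q(F^2)\le2^{8b}e^{KE_-}\Vert F\Vert_2^2,\qquad Q(G^2)\le2^{8b}e^{KE_+}\Vert G\Vert_2^2.$$
Apply the Cauchy--Schwarz inequality under $Q$, use \eqref{halves}, and sum over the $2^{b+1}$ pairs $(\omega,V)$. This gives
$$|(\mu_i\otimes\chi_m\otimes\mu_{N-i-m})(FG)|\le2^{9b+2}e^{-c_0Kt/2}\,\Vert F\Vert_2\Vert G\Vert_2.$$
Since $b\le t$ and $m\le t^C$, a large $K$ ensures, for all $m\ge2$,
$$\Vert\chi_m\Vert\le2^{b+2}e^{-Kt}\le2^{9b+2}e^{-c_0Kt/2}\le\frac{e^{-t}}{4m^3}.$$

\emph{The mixing coefficients.} Put $\pi=\mu_{a'}\otimes\mu_{N-a'}$ and $\eta=e^{-u}/4$. Summing over the tiles with $L(m)>u$ gives
$$|\mu_N(FG)-\pi(F)\pi(G)|\le\eta\,\Vert F\Vert_2\Vert G\Vert_2.$$
Suppose $F$ and $G$ have mean zero and variance one under $\mu_N$. Replacing either by the constant one shows that $|\pi(F)|\le\eta$ and $|\pi(G)|\le\eta$. Hence $\rho(k)\le\eta+\eta^2\le e^{-u}$.

By the bound on $\Vert\chi_m\Vert$, the joint law of past and future under $\mu_N$ is within $\eta$ in norm of their law under $\pi$. The latter is a product law, and each of its two marginals is within $\eta$ of the corresponding marginal under $\mu_N$. The triangle inequality gives $\beta(k)\le3\eta\le e^{-u}$. \qed

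\subsection{Proof of Proposition \ref{prop4}}

We first combine Theorem \ref{thm1} with the truncation argument of \citet*{fan2022}.

\begin{lemma}\label{lem2}
Let Assumption \ref{asm1} hold. For $j\le d^2$, let $X_{ij}$ and $U_i$ be functions of $(\bm{x}_i,\varepsilon_i)$ with $|X_{ij}|\le U_i$. Suppose $\E U_i^2\le a^2$ and $\E[U_i^21\{U_i>B\}]\le a_B^2$. Then, with probability $1-O(1/\log d)$,
$$\max_j\Big|\frac1n\sum_{i=1}^n(X_{ij}-\E X_{ij})\Big|\le C\left\{a\sqrt{\frac{g(1)\log d}{n}}+Bw+\frac{a_B^2}{B}\right\}.$$
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm1}(a) to the centered versions of $X_{ij}1\{U_i\le B\}$, with $t=3\log d$, and take a union bound over $j$. The remaining parts contribute at most $R+\E R$, where $R=n^{-1}\sum_iU_i1\{U_i>B\}$. We have $\E R\le a_B^2/B$ and $\Var(R)\le Cg(1)a^2/n$. Chebyshev's inequality finishes the proof.
\end{proof}

\emph{The gradient.} The $j$th coordinate of $-\nabla H_\tau(\bm\beta^\star)$ is the average of $X_{ij}=h_\tau'(\varepsilon_i)x_{ij}$. By Assumption \ref{asm3},
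$$|\E X_{ij}|\le\E[M_i|\varepsilon_i|1\{|\varepsilon_i|>\tau\}]\le\sigma v_\delta\tau^{-\delta}.$$
Take $U_i=|h'_\tau(\varepsilon_i)|M_i$. If $\delta\le1$, then $\E U_i^2\le\sigma^2v_\delta\tau^{1-\delta}$. If $1<\delta\le3$, then $\E U_i^{1+\delta}\le\sigma^{1+\delta}v_\delta$. In both cases Lemma \ref{lem2} applies with
$$B=\tau,\qquad a^2=C\tau^{(1-\delta)_+},\qquad a_B^2=C\tau^{1-\delta}.$$
Since $\tau w=\tau^{-\delta}$ and $g(1)\log d/n\le w$, with probability $1-o(1)$
$$\Vert\nabla H_\tau(\bm\beta^\star)\Vert_\infty\le C\left\{\tau^{-\delta}+\sqrt{g(1)\log d/n}\right\}.$$
This is at most $\lambda/2$ when $C_1$ is large.

\emph{The curvature.} Let $E_i=\{|\varepsilon_i|\le\tau/2,\ M_i\le\tau/(2r_0)\}$ and $\widehat{\bm\Sigma}=n^{-1}\sum_i\bm{x}_i\bm{x}_i^\T1_{E_i}$. Suppose $\Vert\bm{u}\Vert_1\le r_0$. On $E_i$, both $\varepsilon_i$ and $\varepsilon_i-\bm{x}_i^\T\bm{u}$ lie in the quadratic range of $h_\tau$. The other observations contribute nonnegatively to $\mathcal D(\bm{u})$ by convexity. So $\mathcal D(\bm{u})\ge\bm{u}^\T\widehat{\bm\Sigma}\bm{u}/2$.

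Apply Lemma \ref{lem2} with $U_i=M_i^2$, $a=a_B=\sigma^2$ and $B=w^{-1/2}$. With probability $1-o(1)$, all entries of $\widehat{\bm\Sigma}-\E\widehat{\bm\Sigma}$ are $O(\sqrt w)$. The entries of $\E\widehat{\bm\Sigma}-\bm\Sigma_n$ are bounded in absolute value by
$$\max_i\E[M_i^21_{E_i^c}]\le\sigma^2v_\delta(2/\tau)^{1+\delta}+\sigma^4(2r_0/\tau)^2\le C(w+s^2w^{3/2}).$$
Here we used $\lambda/\tau\le Cw^{3/4}$, which holds because $\delta\le3$. For $\bm{u}\in\mathcal C$ we have $\Vert\bm{u}\Vert_1^2\le16s\Vert\bm{u}\Vert_2^2$. Hence
$$\bm{u}^\T\widehat{\bm\Sigma}\bm{u}\ge\left[2\kappa-C\{s\sqrt w+(s\sqrt w)^3\}\right]\Vert\bm{u}\Vert_2^2,$$
and the bracket eventually exceeds $\kappa$. \qed

\section{Discussion}\label{sec6}

For a Markov chain with a spectral gap, one effective sample size serves at every confidence level. Under a $\rho$-mixing rate satisfying \eqref{regular}, the sample size needed for fixed accuracy at confidence $1-e^{-t}$ is instead of order $t\,\ell(t)$ in the worst case. Each dyadic scale $u\le t$ adds about $g(u)/u$ to the dependence length. At the geometric rate all scales contribute equally, which produces the logarithm. In regression one takes $t\asymp\log d$, so the discount depends on the dimension.

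Several questions remain. Theorem \ref{thm4} shows that the sample size condition of Theorem \ref{thm3} has the right order for bounded $s$. We do not claim that its dependence on growing $s$ is optimal, nor that the error rate is minimax above the threshold. Polynomial mixing rates are excluded by \eqref{regular}. Finally, the extremal process depends on exact cancellations at all scales. It would be useful to find a checkable condition, satisfied by common non-Markov time series models, that rules these out and restores a constant discount.

\end{document}
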